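# The Shape of the Subsidy and the Convergence of Two-Action Heterogeneous Multiagent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study replicator dynamics with two actions, any finite number of populations, and arbitrary payoff matrices. A government observes only the total share $y$ of the first action, and its subsidies favor that action by an amount $g(y)$. We ask which rules $g$ make every such system come to rest. Among $C^2$ rules that are affine on no interval, and that are finite or repelling at $y=0,1$, all interior solutions of all systems converge if and only if $g'$ has no local minimum in $(0,1)$. The budget-sharing rule of Morimoto, Kanazawa, and Ushio satisfies this condition for every positive budget. From this we obtain the exact budget threshold for global attraction to a target output. If the payment per agent is capped at any level above the average subsidy, the guarantee is lost: some system oscillates forever although its Nash equilibrium is unique and asymptotically stable.

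## I. Introduction

In a heterogeneous multiagent system, agents choose among the same actions but value the outcomes differently. When they imitate successful agents of their own population, their behavior is described by multipopulation replicator dynamics [1]. A government can steer such a system with subsidies. Kanazawa et al. [2] treat one population, and Ichiba et al. [3] treat several populations whose members the government can identify.

Morimoto, Kanazawa, and Ushio [4], [5] remove the need for identification. Their government assigns a fixed budget to each action, and the agents who take that action share it. A Lyapunov function gives a sufficient condition for global stabilization, which requires a large enough budget. This leaves open what smaller budgets do, and whether the form of the rule matters. For instance, sharing promises an unbounded payment for a rare action, so a real government would probably cap it.

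In this paper, we ask *which subsidy rules guarantee convergence, whatever the populations are*. We work with two actions, as in [4] and in the example of [5].

Several convergence results for two actions are known. Zino et al. [6] steer a homogeneous population by adaptive gains. Zusai [7] treats types whose payoffs differ by constants, which gives a potential game. Aghaeeyan and Ramazi [8] prove convergence for mixtures of coordinators and anticoordinators under best-response dynamics, where the total share obeys its own scalar differential inclusion. Masuda [9] studies replicator dynamics with population-specific payoff matrices and no subsidy. In our setting there is in general neither a potential nor a closed equation for the total share.

We show that smooth convex–concave rules always give convergence, whereas a local minimum of the slope of a smooth, nowhere affine rule permits perpetual oscillation. To our knowledge, both directions are new. The proofs use two known ideas: expressing a replicator solution through time-averaged payoffs [10], and analyzing heteroclinic cycles by piecewise linear paths [11].

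Section II describes the model. Section III introduces subsidy rules and two estimates for time averages. Section IV gives the convergence condition, its necessity, the exact budget threshold, and examples.

## II. Multipopulation replicator dynamics

Agents are matched at random across all populations. Our notation is as follows:

- $P=\{1,\dots,m\}$: the populations;
- $v^k>0$: the share of population $k$, with $\sum_k v^k=1$, and $v(U)=\sum_{k\in U}v^k$ for $U\subset P$;
- $x^k\in[0,1]$: the share of action 1 in population $k$;
- $y=\sum_k v^kx^k$: the output;
- $\Sigma=\{v(U)\mid U\subset P\}$: the outputs of the vertices of $[0,1]^m$;
- $A^k=(a^k_{ij})$: the $2\times2$ payoff matrix of population $k$;
- $\lambda_k(y)=(a^k_{11}-a^k_{21})y+(a^k_{12}-a^k_{22})(1-y)$: the payoff advantage of action 1, with slope $\beta_k$; and
- $z^k=\log\{x^k/(1-x^k)\}$, so that $x^k=\sigma(z^k)$ with $\sigma(z)=1/(1+e^{-z})$.

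A *system* is a choice of $m$, the shares, and the matrices. Every affine function can occur as $\lambda_k$. Without subsidy, the dynamics is
$$\dot x^k=x^k(1-x^k)\lambda_k(y).\tag{1}$$
A solution is *interior* if it starts in $(0,1)^m$.

## III. The introduction of subsidy rules

Let $g(y)$ be the subsidy for action 1 minus the subsidy for action 2. A *rule* is a locally Lipschitz function $g:J\to\mathbf R$, where $(0,1)\subset J\subset[0,1]$. If $0\notin J$ we require $g(0+)=+\infty$, and if $1\notin J$ we require $g(1-)=-\infty$. The controlled dynamics is
$$\dot x^k=x^k(1-x^k)h_k(y),\qquad h_k=\lambda_k+g.\tag{2}$$
In the interior this reads $\dot z^k=h_k(y)$. A state with $y\in J$ is a *Nash equilibrium* if $x^k=1$ whenever $h_k(y)>0$, and $x^k=0$ whenever $h_k(y)<0$.

For a target $y^*\in[0,1]$ and an average subsidy $d>0$, the *sharing rule* of [5] is
$$g_d(y)=\frac{dy^*}{y}-\frac{d(1-y^*)}{1-y}=d\,\frac{y^*-y}{y(1-y)}.\tag{3}$$
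Limiting each payment to $M>d$ gives the *capped rule*
$$g_{d,M}(y)=\min\Big\{\frac{dy^*}{y},M\Big\}-\min\Big\{\frac{d(1-y^*)}{1-y},M\Big\}.\tag{4}$$
A payment whose budget is zero is omitted. The two rules agree near the target.

Two transformations preserve the form of Eq. (2). An *affine shift* subtracts an affine function from $g$ and adds it to every $\lambda_k$. The *reflection* exchanges the actions and replaces $g(y)$ by $-g(1-y)$.

We call a $C^2$ rule *convex–concave* if $g'$ has no local minimum in $(0,1)$. Equivalently,
$$g'(q)>\min\{g'(p),g'(r)\}\quad\text{for all }p<q<r\text{ in }J.\tag{5}$$
Strictly convex and strictly concave rules are included, and both transformations preserve (5). The sharing rule is convex–concave because $g_d'''<0$.

Near an endpoint missing from $J$, all $h_k$ push the output inward. Hence every compact subset of $J$ lies in a nondegenerate compact interval $I\subset J$ that the output cannot leave. In particular, interior solutions exist for all future time.

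Fix a system, such an interval $I$, and $Z\ge0$. Consider an interior solution on $[t_0,\infty)$, $t_0\ge1$, together with functions $a,b$ satisfying
$$\frac{d}{dt}(ta)=y,\qquad \frac{d}{dt}(tb)=g(y),\qquad a(t_0),\,y(t_0)\in I.\tag{6}$$
Thus $a$ and $b$ are running averages of $y$ and $g(y)$. Since $t\dot a=y-a$, the function $a$ stays in $I$. Differentiation shows that
$$z^k=\zeta^k+t\{\lambda_k(a)+b\}\tag{7}$$
with constants $\zeta^k$. We call $(z,a,b)$ an *extended solution* if all $|\zeta^k|\le Z$. An affine shift by $\ell$ replaces $b$ by $b-\ell(a)$, and the reflection replaces $(a,b)$ by $(1-a,-b)$.

The first lemma bounds $b$ at times when $a$ is rising. It makes no assumption on $g$ below $c_0$, although $y$ may go there.

**Lemma 1.** *Let $g$ be $C^1$, and let $\ell$ be affine with $g\le\ell$ on $I\cap[c_0,1]$. Let $K$ exceed $|\ell'|$, $\max_I|g'|$, and all $|\beta_k|$. For an extended solution, put*
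$$\Phi_1=t\{b-\ell(a)\},\quad \Phi_2=t\{b-g(y)-K(a-y)\},\quad \Phi=\min\{\Phi_1,\Phi_2\}.$$
*If $a\ge c_0$ on $[s,t]$, then*
$$e^{\Phi(t)}\le e^{\Phi(s)}+2Ke^Z(t-s).$$
*If also $y(t)\ge a(t)$, then $\Phi(t)=\Phi_1(t)$.*

The proof is in Appendix A-1. The second lemma says that certain late rises of $a$ cannot be undone.

**Lemma 2.** *Let $g$ be convex–concave, and let $r<\theta$ be points of $I$ with $g'(\theta)\le g'(r)$. There are $c\in(r,\theta)$, $\epsilon>0$, and $T>0$ such that the following holds for every extended solution. Suppose that $s\le t_1\le t_2$ and*

- *$r-\epsilon\le a\le\theta+\epsilon$ on $[s,t_2]$;*
- *$a(t_1)=c\le y(t_1)$; and*
- *$t_1\ge T(1+E)$, where $E=\max\{0,\ s[b(s)-g(a(s))]\}$.*

*Then $a\ge c$ on $[t_1,t_2]$.*

The proof is in Appendix A-2.

## IV. Global convergence and stabilization

### A. Global convergence condition

We need an elementary fact about scalar equations, which is proved in Appendix A-3.

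**Lemma 3.** *Let $f$ be continuous, and let $W$ be $C^1$ on $[t_0,\infty)$. Suppose that for every $R>0$ there are $C,\kappa>0$ such that $|\dot W-f(W)|\le Ce^{-\kappa t}$ whenever $|W|\le R$. Then $W$ has a limit in $[-\infty,\infty]$.*

**Theorem 1.** *Let $g$ be a convex–concave or affine rule. In every two-action system, every interior solution of Eq. (2) converges to a Nash equilibrium.*

The equilibria need not be isolated. The theorem covers Eq. (1), and the sharing rule with any budget and target.

(*Proof of Theorem 1*)

Put $t_0=1$, $a(1)=y(1)$, and $b(1)=g(y(1))$. For suitable $I$ and $Z$, this gives an extended solution.

*Step 1: $a$ converges.* Let $g$ be convex–concave, and suppose that $r=\liminf a<\theta=\limsup a$. By reflection we may assume $g'(\theta)\le g'(r)$. Take $c$ and $\epsilon$ from Lemma 2, and choose $s$ so that $r-\epsilon\le a\le\theta+\epsilon$ from time $s$ on. There are arbitrarily large times with $a=c$ and $\dot a\ge0$, hence with $y\ge c$. Lemma 2 gives $\liminf a\ge c>r$, a contradiction.

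If $g$ is affine, a shift makes $g=0$ and $b=0$. At a time with $a=c$, Eq. (7) gives $y=\sum_kv^k\sigma(\zeta^k+t\lambda_k(c))$. As $t\to\infty$, this expression tends to a limit $D(c)$, and $D$ takes only finitely many values. For $c$ outside this finite set, $\dot a$ has one strict sign at all late times with $a=c$. So $a$ converges in this case too.

Write $\theta=\lim a$.

*Step 2: $b\to g(\theta)$.* Fix $\delta>0$ and put
$$\ell(y)=g(\theta)+\delta+(y-\theta)\max_I|g'|.$$
Then $g\le\ell$ on $I\cap[c_0,1]$ for some $c_0<\theta$. Lemma 1 gives $\limsup\Phi/t\le0$.

By Eq. (6), the mean of $y$ over $[t,(1+\delta)t]$ tends to $\theta$. So we can choose $s_t$ in this interval with $y(s_t)\to\theta$. At these times,
$$\Phi(s_t)/s_t=b(s_t)-g(\theta)-\delta+o(1).$$
Also $|b(t)-b(s_t)|\le2\delta\max_I|g|$. Letting $\delta\to0$, we obtain $\limsup b\le g(\theta)$. Reflection gives $\liminf b\ge g(\theta)$.

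*Step 3: the state converges.* By Eq. (7), $z^k/t\to h_k(\theta)$. If $h_k(\theta)\ne0$, then $x^k$ tends exponentially to $1$ or $0$, according to the sign. Let $P_0=\{k\mid h_k(\theta)=0\}$, and put
$$p=t(a-\theta),\qquad q=t\{b-g(\theta)\}.$$
Then $p=o(t)$, and $z^k=\zeta^k+\beta_kp+q$ for $k\in P_0$. Hence, for some $\kappa>0$,
$$y=Y(p,q)+O(e^{-3\kappa t}),$$
where
$$Y(p,q)=v(\{k\mid h_k(\theta)>0\})+\sum_{k\in P_0}v^k\sigma(\zeta^k+\beta_kp+q).$$

Write $g(y)-g(\theta)=\phi(y)(y-\theta)$ on $I$. Since $g$ is $C^2$, the function $\phi$ is $C^1$. Extend it to a $C^1$ function on $\mathbf R$ with compact support. We have $\dot p=y-\theta$ and $\dot q=\phi(y)\dot p$.

Let $Q(p,\omega)$ solve
$$\partial_pQ=\phi(Y(p,Q)),\qquad Q(0,\omega)=\omega.$$
The right-hand side is bounded and has bounded derivatives. So $Q$ is defined on $\mathbf R^2$, and $e^{-L|p|}\le\partial_\omega Q\le e^{L|p|}$ for some $L$. Define $\omega(t)$ by $q=Q(p,\omega)$. Then
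$$\partial_\omega Q\cdot\dot\omega=\{\phi(y)-\phi(Y(p,q))\}\dot p=O(e^{-3\kappa t}).$$
Because $p=o(t)$, it follows that $\omega=\omega_\infty+O(e^{-2\kappa t})$ for a constant $\omega_\infty$. With $\bar Q=Q(\cdot,\omega_\infty)$, we obtain
$$q=\bar Q(p)+O(e^{-\kappa t}),\qquad \dot p=Y(p,\bar Q(p))-\theta+O(e^{-\kappa t}).\tag{8}$$

By Lemma 3, $p$ has a limit in $[-\infty,\infty]$. If the limit is finite, Eq. (8) shows that $x$ converges. If it is infinite, fix $k\in P_0$ and put $W(p)=\beta_kp+\bar Q(p)$. Then
$$dW/dp=\beta_k+\phi(Y(p,\bar Q(p))).$$
The arguments of $\sigma$ in $Y$ are $\zeta^l+(\beta_l-\beta_k)p+W$. For bounded $W$, the terms with $\beta_l\ne\beta_k$ approach constants exponentially in $|p|$, and the other terms depend only on $W$. Lemma 3, with $|p|$ as time, shows that $W$ has a limit in $[-\infty,\infty]$. By Eq. (8), $x^k$ converges.

The limit state has output $\lim a=\theta$. It is a Nash equilibrium by the first observation of this step. $\Box$

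### B. Necessity of the condition

We say that $g$ has a *valley* at $c\in(0,1)$ if, after an affine shift, $g$ is strictly increasing near $c$ and has a one-sided derivative equal to zero at $c$.

**Theorem 2.** *If a rule has a valley, there is a two-action system with five populations that has the following properties. Its Nash equilibrium is unique and asymptotically stable. From a nonempty open set of interior initial states, its output does not converge.*

The oscillation follows six edges of a cube. Let $m\ge3$, and fix a value $\bar x^k\in\{0,1\}$ for each $k\ge4$. Let $y_0,\dots,y_5$ be the outputs of the states with these values and with
$$(x^1,x^2,x^3)=(0,0,0),\ (1,0,0),\ (1,1,0),\ (1,1,1),\ (0,1,1),\ (0,1,0).$$
The *mirror system* is obtained by reflecting and then exchanging populations 2 and 3. In the conditions below, this replaces $h_1,h_2,h_3$ by $-h_1,-h_3,-h_2$, and $y_j$ by $y_{j+3}$, with indices modulo 6.

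**Lemma 4.** *Suppose that $[y_0,y_3]\subset J$ and that the following hold.*

*(a) For $k\ge4$, we have $h_k>0$ on $[y_0,y_3]$ if $\bar x^k=1$, and $h_k<0$ there if $\bar x^k=0$.*

*(b) $h_2-h_3$ is a constant $\gamma>0$, and $h_2(y_1)=-h_3(y_4)=\nu>0$.*

*(c) For $j=1,2,3$, we have $h_j>0$ on the closed interval between $y_{j-1}$ and $y_j$.*

*(d) The numbers*
$$D_2=\frac{\gamma}{h_3(y_2)},\qquad D_3=\frac{h_1(y_1)/2+D_2h_1(y_2)}{|h_1(y_3)|}$$
*satisfy $D_3>0$ and $h_3(y_3)D_3>\nu(1+D_2+D_3)$.*

*(e) The mirror system also satisfies (c) and (d).*

*Then $\liminf y=y_0$ and $\limsup y=y_3$ for a nonempty open set of interior initial states.*

The proof is in Appendix A-4.

(*Proof of Theorem 2*)

After a shift, and a reflection if needed, $g(c)=0$, the right derivative at $c$ is zero, and $g$ is strictly increasing on some interval $U=[c-3w,c+3w]\subset(0,1)$. Let $L$ be a Lipschitz constant of $g$ on $U$. For small $\epsilon\in(0,w/2)$, put
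$$v^1=2w,\quad v^2=v^3=w+\epsilon,\quad v^4=c-2w,\quad v^5=1-c-2w-2\epsilon.$$
Choose the affine functions $\lambda_k$ so that
$$h_1=g-g(c+\epsilon)-(L+1)(y-c-\epsilon),$$
$$h_2=g+\epsilon^2,\qquad h_3=g-g(c+2\epsilon)-\epsilon^2,\qquad h_4=g+N,\qquad h_5=g-N.$$
Here $N$ is so large that $h_4>0$ on $J\cap[0,c+3w]$ and $h_5<0$ on $J\cap[c-3w,1]$. With $\bar x^4=1$ and $\bar x^5=0$,
$$(y_0,\dots,y_5)=(c-2w,\ c,\ c+w+\epsilon,\ c+2w+2\epsilon,\ c+2\epsilon,\ c-w+\epsilon).$$

First, we check Lemma 4. Conditions (a) and (b) hold with $\nu=\epsilon^2$ and $\gamma=g(c+2\epsilon)+2\epsilon^2=o(\epsilon)$. On $U$, the function $h_1$ vanishes at $c+\epsilon$ and has difference quotients in $[-L-1,-1]$, while $h_2$ and $h_3$ increase. As $\epsilon\to0$, both $h_3(y_2)$ and $-h_2(y_5)$ have positive limits. This gives (c) and its mirror version. In both systems, $D_2=o(\epsilon)$, and $D_3$ lies between two positive multiples of $\epsilon$. Since $\nu=\epsilon^2$, condition (d) and its mirror version hold for small $\epsilon$.

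Next, consider a Nash equilibrium. The choice of $N$ forces $y\in[y_0,y_3]$, $x^4=1$, and $x^5=0$.

- If $y>c+\epsilon$, then $x^1=0$, so $y\le y_4$. Hence $x^3=0$ and $y\le y_5$, a contradiction.
- If $y<c+\epsilon$, then $x^1=1$, so $y\ge y_1$. Hence $x^2=1$ and $y\ge y_2$, a contradiction.

Thus $y=c+\epsilon$, and the only Nash equilibrium is $(1/2,1,0,1,0)$.

Near this point, $x^2,\dots,x^5$ approach their equilibrium values monotonically and exponentially. Moreover, $\dot x^1$ has the sign of $-v^1(x^1-1/2)-e$, where $e$ is the contribution of their deviations to $y$. Hence the equilibrium is asymptotically stable. $\Box$

**Corollary 1.** *Let $g$ be a $C^2$ rule that is affine on no interval. All interior solutions of all two-action systems converge if and only if $g'$ has no local minimum in $(0,1)$.*

(*Proof of Corollary 1*)

Sufficiency is Theorem 1. If $g'$ has a local minimum at $c$, subtract the tangent at $c$. The resulting function is nondecreasing near $c$ and constant on no interval. So $g$ has a valley, and Theorem 2 applies. $\Box$

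**Corollary 2.** *For every $y^*\in[0,1]$ and all $M>d>0$, the conclusion of Theorem 2 holds for the capped rule $g_{d,M}$.*

(*Proof of Corollary 2*)

The caps begin at $c_1=dy^*/M$, if $y^*>0$, and at $c_2=1-d(1-y^*)/M$, if $y^*<1$. For $0<y^*<1$, we have $c_1<c_2$. Since $g_d''$ is strictly decreasing, either $g_d''(c_1)>0$ or $g_d''(c_2)<0$. The first inequality also holds for $y^*=1$, and the second for $y^*=0$.

By reflection, assume the first. Subtract the tangent of $g_d$ at $c_1$ from $g_{d,M}$. The right derivative at $c_1$ becomes zero, and the derivative is positive just to the right of $c_1$. From the left, the derivative tends to $dy^*/c_1^2>0$. So there is a valley at $c_1$. $\Box$

### C. Global stabilization condition

For $y\in(0,1)\setminus\Sigma$, let $\pi(y)$ be the unique number with
$$v(\{k\mid\lambda_k(y)>\pi(y)\})<y<v(\{k\mid\lambda_k(y)\ge\pi(y)\}).$$
It is the payoff advantage of the marginal agent when agents are ranked by $\lambda_k(y)$. The function $\pi$ is piecewise affine. Define
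$$d^*=\sup\Big\{\frac{y(1-y)\pi(y)}{y-y^*}\ \Big|\ y\in(0,1)\setminus\Sigma,\ y\ne y^*\Big\},\tag{9}$$
which may be infinite.

**Theorem 3.** *Consider any two-action system under the sharing rule with $d>0$. If $d>d^*$, every interior solution converges to a Nash equilibrium with output $y^*$. If $d<d^*$, the solutions from a nonempty open set of interior initial states converge to equilibria with outputs different from $y^*$.*

(*Proof of Theorem 3*)

The number $d^*$ is invariant under reflection. Write $g=g_d$.

First, suppose that a Nash equilibrium has output $\theta\ne y^*$, say $\theta>y^*$. Then $\theta<1$, and the populations with $\lambda_k(\theta)\ge-g(\theta)$ have total share at least $\theta$. Hence $\liminf_{y\uparrow\theta}\pi(y)\ge-g(\theta)$, which gives $d^*\ge d$. The first assertion now follows from Theorem 1.

Next, let $d<d^*$. After a reflection if needed, some $r\in(y^*,1)\setminus\Sigma$ satisfies $2\delta:=\pi(r)+g(r)>0$. Put $P_r=\{k\mid\lambda_k(r)\ge\pi(r)\}$, and choose $Z>1$ with
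$$r':=v(P_r)\sigma(Z-1)>r.$$
Consider the extended solutions with
$$a(t_0)=r,\qquad b(t_0)=-\pi(r),\qquad \zeta\in(Z-1,Z)^m.$$
For each $t_0$, their initial states form an open set. Some $k$ has $\lambda_k(r)=\pi(r)$, so
$$r'\le y(t_0)\le1-\sigma(-Z)\min_kv^k.$$
Thus one interval $I$ serves for all $t_0$. By Theorem 1, it suffices to find a $t_0$ for which all these solutions have $a>r$ at all later times.

If there is none, take a sequence of such solutions with $t_0\to\infty$, each returning to $a=r$ for the first time at some $t_2$. Then $y(t_2)\le r$. Along a subsequence, $\max_{[t_0,t_2]}a$ tends to some $\theta\ge r$.

Suppose that $g'(\theta)<g'(r)$. Apply Lemma 2 with $s=t_0$, $E=0$, and $t_1$ the first time at which $a=c$. For late members of the sequence it gives $a(t_2)\ge c>r$, a contradiction.

Suppose instead that $g'(\theta)\ge g'(r)$. Some affine function through $(r,g(r))$ is at most $g$ on $I\cap[0,\theta]$. If $\theta>r$, the tangent at $r$ works by (5). If $\theta=r$, the slope $\max_I|g'|$ works. Lower this function by $\delta$ to obtain $\ell$. Then $\ell\le g$ on $I\cap[0,\theta+\epsilon]$ for some $\epsilon>0$.

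For late members of the sequence, apply the reflected form of Lemma 1 on $[t_0,t_2]$. In this form,
$$\Phi_1=t\{\ell(a)-b\},\qquad \Phi_2=t\{g(y)-b-K(y-a)\}.$$
Since $y(t_0)-a(t_0)\ge r'-r$, one large $K$ makes $\Phi_2(t_0)\le0$ for the whole sequence. As $y(t_2)\le a(t_2)$, we obtain
$$b(t_2)\ge g(r)-\delta-\frac{\log(1+2Ke^Zt_2)}{t_2}>-\pi(r)$$
for large $t_0$. Equation (7) then gives $z^k(t_2)>Z-1$ for $k\in P_r$. So $y(t_2)\ge r'>r$, again a contradiction. $\Box$

### D. Examples

First, we take the example of [5]. It has $v=(0.2,0.3,0.5)$ and $(\lambda_1,\lambda_2,\lambda_3)=(2y-3,\,4y-3,\,2)$. The function $\pi$ equals $2$, $4y-3$, and $2y-3$ on $(0,0.5)$, $(0.5,0.8)$, and $(0.8,1)$, respectively. Equation (9) gives $d^*=28/25$ for $y^*=1$, and $d^*=5/6$ for $y^*=0.8$. The budgets used in [5] are $1.2$ and $1.5$.

In other systems, the sufficient budget of [5] exceeds $d^*$ by an arbitrary amount. Let $v=(3/4,1/4)$, $\lambda_1=1$, $\lambda_2=N(y-1/2)$ with $N>0$, and $y^*=1$. Then $\pi\ge0$ and $d^*=0$, so every positive budget works. The condition of [5, Theorem 1], evaluated at $x=(1/3,0)$, requires $d>(N-8)/48$.

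Next, we show the effect of a cap on three populations that play pure coordination games. Let
$$A^1=\begin{bmatrix}0.5&0\\0&0.5\end{bmatrix},\quad A^2=\begin{bmatrix}2.02&0\\0&1.98\end{bmatrix},\quad A^3=\begin{bmatrix}1.98&0\\0&2.02\end{bmatrix},$$
with $v=(0.4,0.3,0.3)$, $y^*=1/2$, $d=1$, and $M=5/4$. This system is its own mirror system, and
$$(y_0,\dots,y_5)=(0,\ 0.4,\ 0.7,\ 1,\ 0.6,\ 0.3).$$

The capped and uncapped rules agree on $[0.4,0.6]$. There, with $\xi=2y-1$,
$$h_2=\frac1{50}-\frac{2\xi^3}{1-\xi^2}>0,\qquad h_3=-\frac1{50}-\frac{2\xi^3}{1-\xi^2}<0.$$
Under both rules, $h_1$ has the sign of $1/2-y$ on its whole domain. As in the proof of Theorem 2, $x^*=(1/2,1,0)$ is therefore the unique Nash equilibrium under both rules, and it is asymptotically stable. Without the cap, it attracts every interior solution by Theorem 1.

With the cap, $h_2$ and $h_3$ increase on $[0.6,1]$, and
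$$h_1(y_1)=\tfrac{19}{60},\quad h_1(y_2)=-\tfrac{47}{140},\quad h_1(y_3)=-\tfrac14,\quad h_3(y_2)=\tfrac{171}{700},\quad h_3(y_3)=\tfrac{123}{100}.$$
We have $\gamma=1/25$, $\nu=11/300$, $D_2=28/171$, and $0.41<D_3<0.42$. Hence
$$h_3(y_3)D_3>0.5>\nu(1+D_2+D_3),$$
and Lemma 4 applies. From an open set of initial states, $\liminf y=0$ and $\limsup y=1$. The cap changes neither the Nash equilibrium nor the dynamics near it, yet the system swings forever between near-unanimity on one action and on the other.

## V. Conclusion

For two actions and nowhere affine $C^2$ rules, we showed that convergence in all heterogeneous systems is equivalent to a convex–concave shape. Budget sharing has this shape, and Eq. (9) is its threshold for global attraction to the target output. Every cap above the average subsidy admits a system that oscillates.

The restriction to two actions matters. With three actions, one population, and the uniform target, sharing adds $d(1/3-y_i)$ to the replicator equation for each action $i$. This is a replicator–mutator equation, which can have limit cycles [12].

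The following problems remain open:

- to extend Corollary 1 to rules that are affine on part of their domain;
- to decide the boundary case $d=d^*$ of Theorem 3; and
- to find the smallest cap that preserves convergence in a given system.

## Appendix A-1: Proof of Lemma 1

We have
$$\Phi_2-\Phi_1=t\{\ell(y)-g(y)+(K-\ell')(y-a)\}.\tag{10}$$
If $y\ge a\ge c_0$, this is nonnegative, which proves the last assertion. The function $\Phi$ is locally Lipschitz. Almost everywhere, its derivative is $\dot\Phi_1$ where $\Phi_1\le\Phi_2$, and $\dot\Phi_2$ elsewhere.

Suppose that $\Phi_1\le\Phi_2$. Then $g(y)\le\ell(y)$, by assumption if $y\ge a$, and by Eq. (10) if $y<a$. Hence $\dot\Phi_1=g(y)-\ell(y)\le0$.

Suppose that $\Phi_2<\Phi_1$. Then $y<a$, and Eq. (7) gives
$$th_k(y)=z^k-\zeta^k+t\{\beta_k(y-a)+g(y)-b\}\le z^k+Z-\Phi_2.$$
Using $u\le e^u$ and $0<\sigma'(z)\le e^{-z}$, we obtain
$$t\dot y=\sum_kv^k\sigma'(z^k)\,th_k(y)\le e^{Z-\Phi_2}.$$
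Therefore
$$\dot\Phi_2=\{K-g'(y)\}\,t\dot y\le2Ke^{Z-\Phi_2}.$$

In both cases $\frac{d}{dt}e^\Phi\le2Ke^Z$. Integration completes the proof. $\Box$

## Appendix A-2: Proof of Lemma 2

An affine shift leaves $E$ unchanged, so we may assume $g(\theta)=g'(\theta)=0$. By (5), $g'>0$ on $(r,\theta)$, and $g'<0$ to the right of $\theta$. Thus $g<0$ on $I\cap[r,1]$ except at $\theta$.

*Choice of constants.* Let $B=\max_k|\beta_k|$ and $P_\theta=\{l\mid\lambda_l(\theta)>0\}$. Choose $\epsilon>0$ so that $g<0$ on $I\cap[r-\epsilon,r]$, and $\lambda_l(\theta)\ge(2B+1)\epsilon$ for all $l\in P_\theta$.

Let $P_+$ consist of those $k$ for which $\lambda_k>0$ immediately to the left of $\theta$. The $\lambda_k$ are affine and $g(y)=o(\theta-y)$. Hence we can choose $c\in(r,\theta)\setminus\Sigma$ with
$$h_k(c)>0\ \ (k\in P_+),\qquad \lambda_k\le0\text{ on }[c,\theta]\ \ (k\notin P_+).\tag{11}$$

A state with $y=c$ is not a vertex. If it has $x^k=0$ for all $k\notin P_+$, then $\dot y>0$. By compactness, there is $R>0$ such that
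$$y=c\ \text{ and }\ \dot y\le0\quad\Longrightarrow\quad z^k>-R\ \text{ for some }k\notin P_+.\tag{12}$$
Finally, choose $N>R+Z$ so large that
$$(\theta-e^{Z-N})\,\sigma(\epsilon N-R-2Z)>c.\tag{13}$$

*The value of $b$ at $t_1$.* Fix $c'\in(c,\theta)$. For small $\delta>0$, the function $\ell(y)=\delta(y-c')$ is at least $g$ on $I\cap[r-\epsilon,1]$. We have $\Phi(s)\le\Phi_1(s)\le E$. Lemma 1 gives
$$t_1b(t_1)\le-\delta(c'-c)t_1+E+\log(1+2Ke^Zt_1).$$
If $T$ is large enough, the assumption $t_1\ge T(1+E)$ therefore implies $t_1\ge N$ and $t_1b(t_1)\le-N$.

*The output stays at least $c$.* Suppose that $y<c$ somewhere in $[t_1,t_2]$. Then there is a time $t$ with $y\ge c$ on $[t_1,t]$, $y(t)=c$, and $\dot y(t)\le0$. By Eq. (6), we have $a(\tau)\ge c$ and $\tau b(\tau)\le-N$ for all $\tau\in[t_1,t]$.

Take $k$ from (12). Equation (7) gives $t\lambda_k(a(t))>N-R-Z>0$. By (11), it follows that $a(t)\in(\theta,\theta+\epsilon]$ and $\lambda_k(a(t))\le B\epsilon$. Every $l\in P_\theta$ has $\lambda_l(a(t))\ge(B+1)\epsilon$, and so $z^l(t)\ge z^k(t)-2Z+\epsilon t$. Hence
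$$c=y(t)\ge v(P_\theta)\,\sigma(\epsilon N-R-2Z).\tag{14}$$

At the first time $\tau\in(t_1,t)$ with $a(\tau)=\theta$, we have $y(\tau)\ge\theta$. At that time, Eq. (7) gives $z^l\le Z-N$ for all $l\notin P_\theta$. Thus $v(P_\theta)\ge\theta-e^{Z-N}$. Together with (14), this contradicts (13).

So $y\ge c$ on $[t_1,t_2]$, and Eq. (6) gives $a\ge c$ there. $\Box$

## Appendix A-3: Proof of Lemma 3

Otherwise, $W$ crosses some interval $[w_1,w_2]$, $w_1<w_2$, infinitely often in both directions. Each $w$ in this interval is attained at arbitrarily late times with $\dot W\ge0$, and also with $\dot W\le0$. Hence $f=0$ on the interval. Then $|\dot W|\le Ce^{-\kappa t}$ while $W$ lies in it, so late crossings are impossible. $\Box$

## Appendix A-4: Proof of Lemma 4

By (b), we may choose the time origin of each solution so that $z^2-z^3=\gamma t$. Take a compact neighborhood $U$ of $[y_0,y_3]$ in $J$, and $\kappa>0$, such that $(2\bar x^k-1)h_k>\kappa$ on $U$ for $k\ge4$. Let $C$ exceed $\nu+\gamma$, $\kappa$, and every $\max_U|h_k|$. For large $T$, the conditions
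$$t\ge T,\qquad |z^k|\le Ct\ \ (k\in P),\qquad (2\bar x^k-1)z^k\ge\kappa t\ \ (k\ge4)\tag{15}$$
imply $y\in U$, and so they are forward invariant.

Let $\Gamma$ be the set of states satisfying (15), $z^1=0$, and $z^2\le-\nu t$. Its mirror image $\Gamma'$ is given by (15), $z^1=0$, and $z^3\ge\nu t$. We claim that, for large $T$, a solution in $\Gamma$ at time $t$ reaches $\Gamma'$ at a time later than $2t$.

Take any sequence of solutions $z_j$ that lie in $\Gamma$ at times $t_j\to\infty$. The functions $z_j(t_j\tau)/t_j$, $\tau\ge1$, are uniformly Lipschitz and bounded at $\tau=1$. A subsequence converges locally uniformly to a path $\eta$. Where $\eta^k\ne0$, the corresponding $x^k$ tends locally uniformly to $0$ or $1$. This has two consequences:

- Where no component of $\eta$ vanishes, $d\eta^k/d\tau$ equals $h_k$ at the output of the vertex given by the signs of $\eta$.
- Suppose that only $\eta^k$ vanishes, and that $h_k$ has one strict sign on the closed interval between the two adjacent vertex outputs. Then $\eta^k$ is strictly monotone nearby, in the direction of that sign.

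At $\tau=1$, we have $\eta^1=0$ and $\eta^2=-u$ for some $u\ge\nu$. At all times $\eta^3=\eta^2-\gamma\tau$. By (c) and (e), the two facts determine the following three phases.

1. At output $y_1$, the component $\eta^1$ grows, and $\eta^2$ reaches zero at $\tau_1=1+u/\nu\ge2$. At that time, $\eta^1=(\tau_1-1)h_1(y_1)\ge\tau_1h_1(y_1)/2$ and $\eta^3=-\gamma\tau_1$.
2. At output $y_2$, the component $\eta^2$ grows, and $\eta^3$ reaches zero after a further time $\tau_1D_2$. By (d), $\eta^1$ stays positive and ends at a value of at least $\tau_1D_3|h_1(y_3)|$.
3. At output $y_3$, the components $\eta^2$ and $\eta^3$ grow, and $\eta^1$ crosses zero downward after a further time $\tau_1D$ with $D\ge D_3$.

At the last crossing,
$$\frac{\eta^3}{\tau}=\frac{h_3(y_3)D}{1+D_2+D}\ge\frac{h_3(y_3)D_3}{1+D_2+D_3}>\nu.$$
So all late members of the subsequence reach $\Gamma'$ after time $2t_j$. A sequence of counterexamples with $T\to\infty$ is therefore impossible, and the claim follows.

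By (e), solutions in $\Gamma'$ return to $\Gamma$ in the same way. Thus a solution starting in $\Gamma$ visits both sets at arbitrarily late times. Apply the limit argument to these visits. Phase 3 and its mirror version, together with (15), give $\limsup y=y_3$ and $\liminf y=y_0$.

Finally, $\Gamma$ has nonempty interior in the hyperplane $z^1=0$, and $\dot z^1>0$ on $\Gamma$ for large $T$. The solutions through this relative interior fill a nonempty open set. $\Box$
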